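# THE EXACT PRICE OF AN UNKNOWN BANDWIDTH IN WICKSELL'S CORPUSCLE PROBLEM

Claude

*Autonomous unpublished manuscript*

We ask how closely a method that uses only the data can approach the kernel estimator with the best bandwidth in Wicksell's corpuscle problem. The profile radii are independent, and the sphere radii lie in a compact interval away from zero. The kernel is a symmetric, compactly supported probability density with a bounded second derivative. The error is measured away from the origin in $L^p$, $1\le p<\infty$.

We prove that the smallest factor which one estimator can guarantee asymptotically, at every density in $L^p$, is the norm of the map $Y\mapsto Y-EY$ on $L^p$. This factor is 2 for $p=1$, and it is 1 only for $p=2$. For $p=2$ the cross-validation criterion of van Es and Hoogendoorn, minimized over a fine grid, is asymptotically optimal in probability at every square integrable density. For $p\neq2$ no bandwidth selector has the corresponding property.

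*AMS subject classification:* 62G07, 62G20
*Key words and phrases:* bandwidth selection, cross-validation, oracle inequality, particle size distribution, stereology

## 1. Introduction.

Spheres of random size are hidden in an opaque material, and a plane section displays some of them as circles. We wish to recover the density $f$ of the sphere radii from independent circle radii $X_1,\dots,X_n$. Let $\mu$ be the mean sphere radius and put $\theta=f/\mu$. By Wicksell (1925) the observations have density

$$g(y)=y\int_y^\infty\frac{\theta(r)}{\sqrt{r^2-y^2}}\,dr. \tag{1.1}$$

Write $U_y(u)=\frac2\pi(y^2-u^2)^{-1/2}$ for $0\le u<y$, and $U_y(u)=0$ otherwise. The inverse relation is

$$E\,U_{X_1}(u)=\int_u^\infty\theta(r)\,dr,\qquad u\geq 0. \tag{1.2}$$

Kernel methods for this problem were proposed by Taylor (1983), Hall & Smith (1988) and van Es & Hoogendoorn (1988). The last authors estimate $\theta$ by

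$$f_{nh}(x)=\frac1n\sum_{i=1}^nZ_h(x;X_i),\qquad Z_h(x;y)=-\frac1{h^2}\int U_y(u)\,K'\Big(\frac{x-u}h\Big)du. \tag{1.3}$$

They suggest a cross-validation criterion for the bandwidth $h$, and leave open whether it works. Behind this lies a wider question. How well can any automatic method compete with the best bandwidth, if nothing is assumed about the smoothness of $f$?

For directly observed data there are two classical answers. Stone (1984) showed that cross-validation is asymptotically optimal in $L^2$ for every bounded density. Devroye & Lugosi (1997) gave a selector that comes within a factor 3 of the best bandwidth in $L^1$ for every density. Goldenshluger & Lepski (2011) obtained $L^p$ oracle inequalities with constants larger than one. For a finite list of candidate densities and $L^1$ loss, Bousquet, Kane & Moran (2019) showed that the best factor is 3 if the estimate must belong to the list, and 2 otherwise. Lower bounds of that kind use specially constructed lists, so they do not say what happens for a family of kernel estimators.

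For inverse problems, asymptotically exact $L^2$ selection is known in Gaussian sequence models (Cavalier, Golubev, Picard & Tsybakov 2002) and for ridge deconvolution (Hall & Meister 2007). In Wicksell's problem, Antoniadis, Fan & Gijbels (2001) study wavelet estimators over smoothness classes. The efficiency results of Golubev & Levit (1998) and Gili, Jongbloed & van der Vaart (2023) concern the distribution function.

We answer the question for the estimator (1.3) and every $p\in[1,\infty)$, under the conditions on the support and the kernel stated in section 2. The answer is the constant

$$C_p=\sup\frac{(E|Y-EY|^p)^{1/p}}{(E|Y|^p)^{1/p}}, \tag{1.4}$$

where $Y$ ranges over the random variables with $0<E|Y|^p<\infty$. Its value is known (Franchetti 1990, Móri 2009). We have $C_1=2$, and for $p>1$

$$C_p=\max_{0<a<1}\big(a^{p-1}+(1-a)^{p-1}\big)^{1/p}\big(a^{1/(p-1)}+(1-a)^{1/(p-1)}\big)^{1-1/p}.$$

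In particular $C_2=1$, and $C_p>1$ for $p\ne2$. Let $r_n(\theta)$ be the expected $L^p$ error of $f_{nh}$ at its best bandwidth. Our main result is

$$\min_{(\tilde f_n)}\ \sup_{\theta\in L^p}\ \limsup_{n\to\infty}\frac{E\|\tilde f_n-\theta\|_p}{r_n(\theta)}=C_p, \tag{1.5}$$

where the minimum is over all sequences of estimators.

Section 2 collects the properties of (1.3) that we need. In section 3 we show that cross-validation works for every square integrable density. The lower and upper bounds in (1.5) are proved in sections 4 and 5. Section 6 discusses the results, and an appendix contains the proofs for section 2.

## 2. The kernel estimator and its best bandwidth.

The following assumptions hold throughout.

* The density $f$ vanishes outside $[2\varepsilon,R]$, where $0<2\varepsilon<R$, and it belongs to $L^p$. For $p=1$ the second condition is no restriction.
* The kernel $K$ is a symmetric probability density which vanishes outside $[-1,1]$, and $K'$ is Lipschitz on the real line.
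* Bandwidths lie in $(0,\varepsilon/2]$.

We measure the error on $[\varepsilon,\infty)$. Since $\theta$ and $f_{nh}$ vanish beyond $R+\varepsilon/2$, it is enough to work on $I=[\varepsilon,R+\varepsilon]$. We write $\|\cdot\|$ for the norm of $L^p(I)$, $\langle\cdot,\cdot\rangle$ for the integral of a product over $I$, and $p'$ for the conjugate exponent. Constants implied by $\lesssim$ do not depend on $n$ or on bandwidths. Put $K_h(t)=K(t/h)/h$ and

$$r_n(\theta)=\inf_{h}E\|f_{nh}-\theta\|,\qquad B(h)=\|K_h*\theta-\theta\|,\qquad s(h)=\frac1{\sqrt n\,h}.$$

Our procedures search the grid

$$H_n=\{n^{-1/2}(1+1/\log n)^j:\ j=0,1,\dots\}\cap(0,\varepsilon/2],$$

which has $m\lesssim\log^2n$ elements.

Let $\tilde K(t)=(tK(t))'$. For $L\in\{K,K',\tilde K\}$ let $Z_h^L$ be given by (1.3) with $L$ in place of $K$. Then

$$h\,\partial_xZ_h=Z_h^{K'},\qquad h\,\partial_hZ_h=-Z_h^{\tilde K},\qquad EZ_h^L(x;X_1)=L_h*\theta(x),\quad x\in I. \tag{2.1}$$

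The last identity follows from (1.2) by Fubini's theorem and partial integration, as in theorem 2.1 of van Es & Hoogendoorn (1988).

**Lemma 2.1.** *We have $B(h)\gtrsim h^2$, and for $t\le h$*

$$B(t)+\|\tilde K_t*\theta\|+t\,\|(K_t*\theta-K_h*\theta)'\|\lesssim B(h).$$

**Lemma 2.2.** *Let $L\in\{K,K',\tilde K\}$ and $\gamma=\min(1/6,1/p)$. The following bounds hold, with constants that stay bounded as long as $\|\theta\|$ does.*

(a) *For $x\in I$ and $y\le R$,*
$$|Z_h^L(x;y)|\lesssim w_h(x-y),\qquad w_h(t)=(h+|t|)^{-3/2}.$$

(b) *For every fixed $q\ge1$ and all $k\geq 1/h$,*
$$\Big(E\Big\|\frac1k\sum_{i=1}^kZ_h^L(\cdot;X_i)-L_h*\theta\Big\|^q\Big)^{1/q}\lesssim\frac1{\sqrt k\,h}.$$

(c) *For every $\varphi\in L^{p'}(I)$,*
$$E\langle Z_h^L(\cdot;X_1),\varphi\rangle^2\lesssim h^{2\gamma-2}\|\varphi\|_{p'}^2.$$

Part (c) says that the noise in any one direction is smaller, by a factor $h^\gamma$, than the total noise in (b). This gain is what makes selection possible.

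**Lemma 2.3.** *We have*

$$E\|f_{nh}-\theta\|\gtrsim B(h)+\min\{s(h),h^{-1/2}\}.$$

*Moreover $r_n(\theta)\gtrsim n^{-1/3}$ and $r_n(\theta)\to0$. There are nonrandom $h^*\in H_n$ such that*

$$E\|f_{nh^*}-\theta\|=(1+o(1))\,r_n(\theta),\qquad B(h^*)+s(h^*)\lesssim r_n(\theta).$$

**Remark 2.4.** The usual estimator of $\mu$ is given by $1/\hat\mu=(2/\pi n)\sum1/X_i$. Since $g(y)\lesssim y$ near zero, $1/X_1$ has a finite moment of order $5/3$. Hence

$$1/\hat\mu-1/\mu=O_P(n^{-2/5}). \tag{2.2}$$

This is $o_P(r_n(\theta))$. Passing from an estimator of $\theta$ to one of $f$, by multiplying with $\hat\mu$, therefore causes an additional error that is negligible in probability.

## 3. Cross-validation and the integrated squared error.

In this section $p=2$. For an absolutely continuous function $\varphi$ on $I$ put

$$A\varphi(y)=\int_\varepsilon^\infty U_y(x)\varphi'(x)\,dx.$$

Let $f_{nh}^{(j)}$ be the estimator computed without $X_j$. The criterion (4.6) of van Es & Hoogendoorn (1988) is

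$$LS_n(h)=\|f_{nh}\|^2-\frac2n\sum_{j=1}^nAf^{(j)}_{nh}(X_j)-\frac{2f_{nh}(\varepsilon)}{\hat\mu}. \tag{3.1}$$

**Theorem 3.1.** *Let $\hat h$ minimize $LS_n$ over $H_n$. Under the assumptions of section 2 with $p=2$,*

$$\frac{\|f_{n\hat h}-\theta\|}{r_n(\theta)}\to1\qquad\text{and}\qquad\frac{\|f_{n\hat h}-\theta\|}{\min_{h\in H_n}\|f_{nh}-\theta\|}\to1$$

*in probability.*

**Proof.** Write $Q(h)=\|f_{nh}-\theta\|^2$ and $M(h)=EQ(h)$. On $H_n$, lemmas 2.2 and 2.3 show that $M(h)$ is of exact order $B(h)^2+s(h)^2$, and that $M(h)\gtrsim n^{-2/3}$. Treating the cases $h\le n^{-1/6}$ and $h>n^{-1/6}$ separately, we get

$$h^{1/6}s(h)\lesssim n^{-1/36}M(h)^{1/2}. \tag{3.2}$$

Put $\bar Z_i=Z_h(\cdot;X_i)-K_h*\theta$. By lemma 2.2(a) and (2.1) we have $\|\bar Z_i\|+h\|\bar Z_i'\|\lesssim1/h$.

The difference $Q(h)-M(h)$ is the sum of a linear term, an off-diagonal term and a diagonal term:

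$$\frac2n\sum_i\langle\bar Z_i,K_h*\theta-\theta\rangle+\frac1{n^2}\sum_{i\ne j}\langle\bar Z_i,\bar Z_j\rangle+\frac1{n^2}\sum_i\big(\|\bar Z_i\|^2-E\|\bar Z_i\|^2\big).$$

By lemma 2.2(c), their variances are $O(h^{1/3}s^2B^2)$, $O(h^{1/3}s^4)$ and $O(s^4/n)$. Hence

$$E\big(Q(h)/M(h)-1\big)^2\lesssim n^{-1/18},\qquad h\in H_n. \tag{3.3}$$

Next we bound the operator $A$. Split $U_y(x)$ by a smooth cutoff into a part supported on $y-x\le2h$ and a part supported on $y-x\ge h$. Partial integration of the second part gives, for $\varepsilon<y\le R$,

$$|A\varphi(y)|\lesssim\int_{\max(\varepsilon,y-2h)}^y\frac{|\varphi'(x)|}{\sqrt{y-x}}\,dx+(w_h*|\varphi|)(y)+\frac{|\varphi(\varepsilon)|}{\sqrt{h+y-\varepsilon}}.$$

By Young's inequality, the $L^6$ norms of the three terms are at most constant multiples of $h^{1/6}\|\varphi'\|$, $h^{-5/6}\|\varphi\|$ and $h^{-1/3}|\varphi(\varepsilon)|$. Also $|\varphi(\varepsilon)|\lesssim h^{-1/2}(\|\varphi\|+h\|\varphi'\|)$. Since $g\in L^{3/2}$ (see the appendix), Hölder's inequality yields

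$$E\,A\varphi(X_1)^2\lesssim h^{-5/3}\big(\|\varphi\|+h\|\varphi'\|\big)^2. \tag{3.4}$$

By (1.2) we have $EA\varphi(X_1)=\langle\theta,\varphi\rangle-\varphi(\varepsilon)/\mu$. Let $\bar A\varphi$ denote $A\varphi$ minus this number. The average of the $f^{(j)}_{nh}$ equals $f_{nh}$, so

$$LS_n(h)=Q(h)-\|\theta\|^2-2D_1(h)-2D_2(h)+2D_3(h),$$

where

$$D_1=\frac1n\sum_j\bar A(K_h*\theta)(X_j),\qquad D_2=\frac1{n(n-1)}\sum_{i\ne j}\bar A\bar Z_i(X_j),\qquad D_3=\Big(\frac1\mu-\frac1{\hat\mu}\Big)f_{nh}(\varepsilon).$$

For $t\le h$ in $H_n$, apply (3.4) at scale $t$ to $K_t*\theta-K_h*\theta$. By lemma 2.1 and (3.2),

$$E\big(D_1(t)-D_1(h)\big)^2\lesssim t^{1/3}s(t)^2B(h)^2\lesssim n^{-1/18}M(t)M(h).$$

The statistic $D_2$ is degenerate, so (3.4) gives

$$ED_2(h)^2\lesssim h^{1/3}s(h)^4\lesssim n^{-1/18}M(h)^2.$$

Finally, $f_{nh}(\varepsilon)$ has mean zero. Its variance is $O(s(h)^2)$, by lemma 2.2(a) and the boundedness of $g$ on $[0,3\varepsilon/2]$. Since $M(h)\gtrsim n^{-1/3}s(h)$, relation (2.2) gives

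$$\max_{h\in H_n}|D_3(h)|/M(h)=O_P(m^{1/2}n^{-1/15}).$$

Let $h_0$ minimize $M$ over $H_n$. Apply Chebyshev's inequality at each of the $m$ grid points. Uniformly on $H_n$ we obtain $Q(h)/M(h)\to1$ in probability, and

$$LS_n(h)-LS_n(h_0)=M(h)-M(h_0)+o_P(1)M(h).$$

It follows that $M(\hat h)/M(h_0)\to1$ in probability, which proves the second assertion. By (3.3), $E\,Q(h)^{1/2}/M(h)^{1/2}\to1$ uniformly on $H_n$. Lemma 2.3 therefore gives $r_n(\theta)/M(h_0)^{1/2}\to1$, and the first assertion follows. □

**Remark 3.2.** The last term of (3.1) involves $f_{nh}(\varepsilon)$, which has mean zero. For this reason remark 4.2 of van Es & Hoogendoorn (1988) suggests that the term may be left out. It should be kept. It cancels a term $2f_{nh}(\varepsilon)/\mu$ hidden in the sum, and the proof of lemma 2.3 shows that $E|f_{nh}(\varepsilon)|\gtrsim s(h)$ for small $h\in H_n$. For a smooth density and $h=n^{-1/6}$ this is of order $n^{-1/3}$, whereas $M(h)$ is of order $n^{-2/3}$.

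## 4. A lower bound for all estimators.

Let $\mathcal S$ be the set of infinitely differentiable functions $\theta\ge0$ that vanish outside $[2\varepsilon,R]$ and satisfy $\int r\theta(r)\,dr=1$. Each of them equals $f/\mu$ for the density $f=\theta/\int\theta$. Fix $0<\alpha<1$, and let $\mathcal S_\alpha$ be the closure of $\mathcal S$ in the Hölder norm of exponent $\alpha$. This is a complete metric space.

**Theorem 4.1.** *Let $1\le p<\infty$ and let $(\tilde f_n)$ be any sequence of estimators. For all $\theta$ in a residual, and hence dense, subset of $\mathcal S_\alpha$ we have*

$$\limsup_{n\to\infty}\frac{E\|\tilde f_n-\theta\|}{r_n(\theta)}\ge C_p,$$

*and, for every $c<C_p$,*

$$\limsup_{n\to\infty}P\big(\|\tilde f_n-\theta\|>c\,r_n(\theta)\big)\ge\tfrac13.$$

The idea is to add to a smooth $\theta_0$ a small and rapid oscillation with mean zero. The observations do not reveal it. We shape it so that its best local approximation in $L^p$ is the bias of an oversmoothed kernel estimator.

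**Proof.** Fix $0<c<C_p$ and $n_0$, and consider the sets

$$\begin{aligned}\mathcal A&=\{\theta\in\mathcal S_\alpha:\ E_\theta\|\tilde f_n-\theta\|\le c\,r_n(\theta)\text{ for all }n\ge n_0\},\\ \mathcal A'&=\{\theta\in\mathcal S_\alpha:\ P_\theta(\|\tilde f_n-\theta\|\le c\,r_n(\theta))\ge\tfrac23\text{ for all }n\ge n_0\}.\end{aligned}$$

For fixed $n$, the law of the sample depends continuously on $\theta$ in total variation. Thus $E_\theta\|\tilde f_n-\theta\|$ is lower semicontinuous. The function $r_n$ is an infimum of continuous functions, so it is upper semicontinuous. Consequently $\mathcal A$ and $\mathcal A'$ are closed. By Baire's theorem, applied with rational $c$, it suffices to show that both sets have empty interior.

Suppose that one of them has an interior point $\theta_0$. We may assume that $\theta_0$ lies in $\mathcal S$ and is positive on $(2\varepsilon,R)$, because such functions are dense.

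By (1.4) and approximation, there is a smooth function $Y$ of period one with $\int_0^1Y\ne0$ for which the ratio in (1.4) exceeds $c$. Scale it so that $\int_0^1Y=-1$, and put $T=Y+1$. Then $T$ has mean zero. Writing $|\cdot|_p$ for the norm over one period, we can choose $\eta>0$ such that

$$c'=\frac{|T|_p}{|1-T|_p+\eta}>c.$$

Let $v=\frac12\theta_0''\int t^2K(t)\,dt$, which is not identically zero. Then $K_h*\theta_0-\theta_0=h^2(v+o(1))$ uniformly. Choose a smooth function $w$ with compact support in $(2\varepsilon,R)$ such that $\|v-w\|\le\eta\|w\|$. Set

$$h=n^{-1/6}\log n,\qquad\nu=n^{1/3}\log^5n,\qquad\theta_n(x)=k_n\big(\theta_0(x)+h^2w(x)T(\nu x)\big).$$

Here $k_n$ is chosen to make $\int r\theta_n=1$, and partial integration shows that $k_n=1+O(h^2/\nu)$. For large $n$ we have $\theta_n\in\mathcal S$. Since $h^2\nu^\alpha\to0$, also $\theta_n\to\theta_0$ in $\mathcal S_\alpha$. So $\theta_n$ eventually belongs to the set in question.

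The two samples cannot be told apart. Indeed, uniformly in $y$,

$$\int_y^\infty\frac{w(r)T(\nu r)}{\sqrt{r^2-y^2}}\,dr=O(\nu^{-1/2}).$$

To see this, bound the integrand absolutely for $r<y+1/\nu$ and integrate by parts on the remaining range. The integral vanishes when $y$ is to the right of the support of $w$. For all smaller $y$, the profile density $g_0$ of $\theta_0$ satisfies $g_0(y)\gtrsim y$. The chi-square distance between the two profile densities is therefore $O(h^4/\nu)=o(1/n)$. Hence the total variation distance between the laws of the two samples tends to zero.

Periodic averaging gives

$$\|\theta_n-\theta_0\|=h^2\|w\|\,\big(|T|_p+o(1)\big).$$

The convolution of $K_h$ with $w(\cdot)T(\nu\,\cdot)$ is uniformly $O(1/(\nu h))=o(1)$. It follows that

$$\|K_h*\theta_n-\theta_n\|=h^2\big(\|v-wT(\nu\,\cdot)\|+o(1)\big)\le h^2\|w\|\,\big(|1-T|_p+\eta+o(1)\big).$$

The noise at this bandwidth is $O(s(h))=o(h^2)$, by lemma 2.2(b). On the other hand, the bandwidth $n^{-1/6}$ shows that $r_n(\theta_0)=O(n^{-1/3})=o(h^2)$. We conclude that

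$$\|\theta_n-\theta_0\|\ge(c'-o(1))\,r_n(\theta_n),\qquad r_n(\theta_0)=o(\|\theta_n-\theta_0\|). \tag{4.1}$$

Suppose first that $\theta_0$ and $\theta_n$ lie in $\mathcal A$. Then $\|\tilde f_n-\theta_0\|/\|\theta_n-\theta_0\|\to0$ in probability under $\theta_0$, and hence also under $\theta_n$. This gives

$$E_{\theta_n}\|\tilde f_n-\theta_n\|\ge(c'-o(1))\,r_n(\theta_n),$$

which contradicts $\theta_n\in\mathcal A$.

Suppose instead that they lie in $\mathcal A'$. For large $n$, the two events of probability at least $2/3$ must intersect. Then $\|\theta_n-\theta_0\|\le c\,(r_n(\theta_0)+r_n(\theta_n))$, which contradicts (4.1). □

## 5. An estimator that attains the bound.

We first put (1.4) into a pointwise form. Let $J(v)=\operatorname{sign}(v)|v|^{p-1}$. If $p=1$, we allow $J(0)$ to be any number in $[-1,1]$.

**Lemma 5.1.** *There is a constant $\kappa=\kappa(p)>0$ such that for all real $a$, $c$ and $z$*

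$$|z-c|^p\le C_p^p\,|z-a|^p+\kappa\,J(c-a)(c-z), \tag{5.1}$$

$$|c-a|^p\le|z-a|^p+p\,J(c-a)(c-z). \tag{5.2}$$

**Proof.** Inequality (5.2) expresses the convexity of $|\cdot|^p$. For $p=1$, inequality (5.1) is checked directly with $\kappa=1$.

Let $p>1$. The case $c=a$ is trivial, and by scaling and symmetry we may take $c-a=1$. With $v=z-c$ we must show that

$$G(v):=C_p^p|v+1|^p-|v|^p\ge\kappa v.$$

By (1.4), $EG(V)\ge0$ for every bounded $V$ with mean zero. If $V$ takes only two values $v<0<v'$, this says that $G(v)/v\le G(v')/v'$. So $\kappa=\sup_{v<0}G(v)/v$ is finite and has the required property. Taking $v=-1$ shows that $\kappa\ge1$. □

In view of (5.1), we seek a function $c$ for which $\langle J(c-a),c-\theta\rangle$ is nonpositive, up to a small error, for every candidate $a$. These quantities are linear in $\theta$, so they can be estimated. We look for $c$ among the weighted $L^p$ means of the candidates. The weights are updated by the rule of Blackwell (1956), in the form used by Hart & Mas-Colell (2000).

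With $\gamma$ as in lemma 2.2, put

$$\beta=\gamma/21,\qquad\tau=\beta/(4p),\qquad N=\lceil n^{1-\beta}\rceil.$$

Set $X_1,\dots,X_N$ aside. Let $e_h$ be the estimator (1.3) computed from the other observations, restricted to $I$ and extended by zero.

*Step 1.* For each $b\in H_n$ with $b\le n^{-1/7}$, put

$$\delta=n^{-\beta}b,\qquad a_h=e_h-e_b,\qquad H(b)=\{h\in H_n:\ \|a_h\|\le n^\tau s(b)\}.$$

Start from $S_0=0\in\mathbb R^{H(b)}$. For $t=1,\dots,N$ do the following.

1. Let $\lambda_t$ be the probability vector proportional to the positive part $S_{t-1}^+$. If that part is zero, take $\lambda_t$ uniform.
2. For each $x$, let $c_t(x)$ be the smallest minimizer of $c\mapsto\sum_h\lambda_{t,h}|c-a_h(x)|^p$, and put $J_{t,h}=J(c_t-a_h)$. The condition for a minimum is
$$\sum_h\lambda_{t,h}J_{t,h}(x)=0. \tag{5.3}$$
For $p=1$ we give $J(0)$, at each $x$, the value in $[-1,1]$ that makes (5.3) true.
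3. Put $S_t=S_{t-1}+\xi_t$, where
$$\xi_{t,h}=\big\langle J_{t,h},\ c_t+K_\delta*e_b-Z_\delta(\cdot;X_t)\big\rangle.$$

The output of this step is

$$F_b=e_b+K_\delta*\bar c,\qquad\bar c=\frac1N\sum_{t=1}^Nc_t.$$

*Step 2.* List the values of $b$ as $b_1>b_2>\cdots$. In the manner of Lepski (1990), let $\hat k$ be the largest $k\ge2$ for which

$$\|F_{b_k}-F_{b_{k-1}}\|>n^{-\tau}s(b_k).$$

If there is no such $k$, let $\hat k=1$. Our estimator is $\tilde f_n=F_{b_{\hat k}}$. Finally, let $\tilde h$ minimize $\|f_{nh}-\tilde f_n\|$ over $H_n$.

**Theorem 5.2.** *Let $1\le p<\infty$. For every density $f$ satisfying the assumptions of section 2,*

$$\limsup_{n\to\infty}\frac{E\|\tilde f_n-\theta\|}{r_n(\theta)}\le C_p,\qquad\limsup_{n\to\infty}\frac{E\|f_{n\tilde h}-\theta\|}{r_n(\theta)}\le1+C_p.$$

Together with theorem 4.1, this proves (1.5).

**Proof.** Write $r=r_n(\theta)$, take $h^*$ from lemma 2.3, and put $D=\|e_{h^*}-\theta\|$. The difference $e_{h^*}-f_{nh^*}$ is $N/n$ times the difference of the estimators from the two subsamples. By lemma 2.2(b),

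$$E\|e_{h^*}-f_{nh^*}\|\lesssim\sqrt{N/n}\;s(h^*)=o(r),\qquad\text{so}\qquad ED=(1+o(1))\,r. \tag{5.4}$$

Let $b_{k^*}$ be the largest of the $b_k$ for which $b_k\le h^*$ and $s(b_k)\ge r$. It exists for large $n$, because $s(n^{-1/2})=1$. We have $s(h^*)\lesssim r$ and $s(n^{-1/7})=o(r)$, and neighbouring grid points have ratio at most 2. Therefore $s(b_{k^*})\lesssim r$.

Call an event *almost certain* if its complement has probability $O(n^{-q})$ for every $q$. Write $V\prec W$ if $\{V\le n^\eta W\}$ is almost certain for every $\eta>0$. All such statements below are uniform in $b\le b_{k^*}$, and powers of $m$ are absorbed in $\prec$.

*The pilot estimate.* Fix $b\le b_{k^*}$, and put $u=\theta-e_b$ and $a=a_{h^*}$. We have $b\le h^*$ and $B(h^*)\lesssim r\le s(b)$. Lemmas 2.1 and 2.2(b), together with (2.1), give

$$\|u\|+\|a\|+b\|a'\|\prec s(b),$$

where the derivative is taken inside $I$. In particular $h^*\in H(b)$ almost certainly.

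Next, $\sup|a|\lesssim b^{-1/p}(\|a\|+b\|a'\|)$. Allowing for the jump of $a$ at $\varepsilon$, we obtain

$$\omega:=\sup_{|y|\le\delta}\|a(\cdot+y)-a\|_{L^p(\mathbb R)}\lesssim\delta\|a'\|+\delta^{1/p}\sup|a|\prec n^{-\beta/p}s(b). \tag{5.5}$$

*The weights.* By (5.3), $\xi_t$ is orthogonal to $S_{t-1}^+$. In the Euclidean norm, therefore,

$$|S_t^+|^2\le|S_{t-1}^++\xi_t|^2=|S_{t-1}^+|^2+|\xi_t|^2.$$

Summing over $t$, we find for every $h\in H(b)$ that

$$\sum_t\xi_{t,h}\le\Big(\sum_t|\xi_t|^2\Big)^{1/2}. \tag{5.6}$$

Pointwise we have $|c_t|\le\max_{h\in H(b)}|a_h|$. So $\|c_t\|$ and $\|c_t-a_h\|$ are at most $\Delta:=2mn^\tau s(b)$, and $\|J_{t,h}\|_{p'}\le\Delta^{p-1}$.

Condition on the observations used for the $e_h$ and on $X_1,\dots,X_{t-1}$. By (2.1), the conditional mean of $\xi_{t,h}$ is

$$\bar\xi_{t,h}=\langle J_{t,h},\,c_t-K_\delta*u\rangle,\qquad|\bar\xi_{t,h}|\le\Delta^{p-1}(\Delta+\|u\|).$$

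By lemma 2.2(a) and (c), the martingale differences $\xi_{t,h}-\bar\xi_{t,h}$ are $O(\Delta^{p-1}\delta^{-3/2})$, and their conditional variances are $O(\Delta^{2p-2}\delta^{2\gamma-2})$. Since $\delta\ge n^{-1/2-\beta}$, we have $\delta^{-3/2}\le\sqrt N\delta^{\gamma-1}$. The martingale Bernstein inequality (Freedman 1975), applied to these differences and to their centred squares, gives

$$\Big|\sum_t(\xi_{t,h}-\bar\xi_{t,h})\Big|+\Big(\sum_t(\xi_{t,h}-\bar\xi_{t,h})^2\Big)^{1/2}\prec\sqrt N\,\Delta^{p-1}\delta^{\gamma-1}.$$

The restriction $b\le n^{-1/7}$ implies

$$N^{-1/2}\delta^{\gamma-1}\le n^{-\gamma/7+3\beta/2}s(b)\le n^{-\beta}s(b).$$

Combining these bounds with (5.6), we arrive at

$$\Xi:=\Big(\frac1N\sum_t\bar\xi_{t,h^*}\Big)^+\prec\frac{\Delta^{p-1}(\Delta+\delta^{\gamma-1})}{\sqrt N}\prec n^{p\tau-\beta}s(b)^p. \tag{5.7}$$

*The error of $F_b$.* Apply (5.1) with $z=u(x)$, $c=c_t(y)$ and $a=a(y)$. Multiply by $K_\delta(x-y)$ and integrate over the plane. The last term becomes $\kappa\bar\xi_{t,h^*}$. Since $u-a=\theta-e_{h^*}$, Minkowski's inequality gives

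$$\iint K_\delta(x-y)\,|u(x)-a(y)|^p\,dx\,dy\le(D+\omega)^p.$$

Now average over $t$ and use Jensen's inequality on the left-hand side. The result is

$$\|F_b-\theta\|^p\le C_p^p(D+\omega)^p+\kappa\,\Xi.$$

In the same way (5.2) gives $\|\bar c-a\|^p\le(D+\omega)^p+p\,\Xi$. Moreover

$$\|F_b-e_{h^*}\|=\|K_\delta*\bar c-a\|\le\|\bar c-a\|+\omega.$$

By (5.5) and (5.7), $\omega+\Xi^{1/p}\prec n^{-3\tau}s(b)$. Hence it is almost certain that, for all $b\le b_{k^*}$,

$$\|F_b-\theta\|\le C_pD+n^{-2\tau}s(b),\qquad\|F_b-e_{h^*}\|\le D+n^{-2\tau}s(b). \tag{5.8}$$

*The choice of $b$.* Assume that (5.8) holds. If $\hat k\le k^*$, the definition of $\hat k$ gives

$$\|\tilde f_n-F_{b_{k^*}}\|\le m\,n^{-\tau}s(b_{k^*})=o(r),$$

and we use (5.8) at $b_{k^*}$. If $\hat k>k^*$, then (5.8) applies to both $b_{\hat k}$ and $b_{\hat k-1}$. Its second inequality gives

$$n^{-\tau}s(b_{\hat k})<2D+2n^{-2\tau}s(b_{\hat k}).$$

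For large $n$ this implies $n^{-2\tau}s(b_{\hat k})\le4n^{-\tau}D$, and we use (5.8) at $b_{\hat k}$. In both cases, with nonrandom remainder terms,

$$\|\tilde f_n-\theta\|\le(C_p+o(1))D+o(r),\qquad\|\tilde f_n-e_{h^*}\|\le(1+o(1))D+o(r).$$

All the estimators involved are bounded by a fixed power of $n$. The exceptional event therefore contributes $o(r)$ to the expectations, and the first assertion follows from (5.4). For the second, note that

$$\|f_{n\tilde h}-\theta\|\le\|f_{nh^*}-\tilde f_n\|+\|\tilde f_n-\theta\|,$$

and use (5.4) again. □

## 6. Discussion.

The constant $C_p$ has a simple explanation. The observations carry information about local means of $\theta$. The $L^p$ loss rewards closeness to a local $L^p$ centre, which for $p=1$ is a median. Oscillations too fine to be seen can move that centre without moving the mean, and a kernel estimator may hit it by accident. The constant (1.4) measures the largest possible gain from such an accident. Only for $p=2$ do the two centres always agree. So the success of cross-validation in theorem 3.1 cannot be repeated for any other $p$, by any method, even among Hölder continuous densities.

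The obstruction does not come from the unfolding. Consider the ordinary kernel estimator for a direct sample, and run the proof of theorem 4.1 in the space of densities on $[0,1]$ with the $L^p$ metric. Take $h=n^{-1/6}$ and $\nu=n^3$. On each cell $[k/\nu,(k+1)/\nu)$ use the perturbation $h^2w(k/\nu)T(\nu x+V_k)$, with independent uniform phases $V_k$.

The best risk at the smooth density is $O(n^{-2/5})$, and the noise at bandwidth $h$ is $O(n^{-5/12})$. Both are $o(h^2)$, so (4.1) holds uniformly in the phases. After averaging over the phases, the joint density of the sample is unchanged wherever no two observations share a cell, and this event has probability tending to one. The lower bound $C_p$ follows as before. In particular, the factor 3 of Devroye & Lugosi (1997) cannot be replaced by a number below 2.

Some questions remain. The estimator attaining $C_p$ combines several kernel estimators. For methods that must return a single $f_{nh}$, we have only shown that the best factor in (1.5) lies between $C_p$ and $1+C_p$. Our limits are taken at a fixed density, and we have not treated radii near zero or dependent profiles. The exponents in section 5 were chosen to keep the proof short, and we have not studied the procedure numerically.

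## Appendix. Proofs of the lemmas in section 2.

**Proof of lemma 2.1.** The first step is a strong converse inequality of the kind studied by Ditzian & Ivanov (1993). The Fourier transform $\hat K$ is real and analytic, is less than one away from zero, and vanishes at infinity. Also $1-\hat K$ has a zero of order exactly two at the origin. Since $K''$ is bounded with compact support, the function $\zeta^2\hat K(\zeta)/(1-\hat K(\zeta))$ and its derivative are square integrable. This function is therefore the transform of some $W\in L^1$. Thus $-h^2(K_h*\theta)''=W_h*(\theta-K_h*\theta)$, and

$$h^2\|(K_h*\theta)''\|\lesssim B(h). \tag{A.1}$$

The function $K_h*\theta$ is supported in the interior of $I$ and has integral $1/\mu$. So the norm of its second derivative is bounded below, and $B(h)\gtrsim h^2$.

Let $L$ be a finite even signed measure on $[-1,1]$ with total mass zero. Write $\theta=(\theta-K_h*\theta)+K_h*\theta$, and apply Taylor's formula to the second part. By (A.1), for $t\le h$,

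$$\|L_t*\theta\|\lesssim B(h)+t^2\|(K_h*\theta)''\|\lesssim B(h).$$

Taking for $L$ the difference of $K$ and the unit mass at zero bounds $B(t)$. Taking $L=\tilde K$ bounds the second term of the lemma. For the third term, differentiate the kernels in the identity

$$K_t*\theta-K_h*\theta=K_t*(\theta-K_h*\theta)-K_h*(\theta-K_t*\theta).\qquad\square$$

**Proof of lemma 2.2.** (a) In (1.3) we have $u\ge x-h\ge\varepsilon/2$, so $U_y(u)\lesssim(y-u)^{-1/2}$. The integral vanishes for $y<x-h$. For $|y-x|\le2h$, the boundedness of $L'$ gives $|Z_h^L|\lesssim h^{-3/2}$. For $y>x+2h$, partial integration gives

$$|Z_h^L|=\Big|\int L_h(x-u)\,\partial_uU_y(u)\,du\Big|\lesssim(y-x)^{-3/2}.$$

For the other parts we use $\|w_h\|_q\lesssim h^{-3/2+1/q}$. By (1.1),

$$g(y)\le\sqrt R\int_y^R\theta(r)(r-y)^{-1/2}dr.$$

Hence $g\in L^{3/2}$ for every density $f$, and $g$ is bounded if $p>2$.

(b) If $p\le2$, the summands are independent and have $L^2(I)$ norm $O(1/h)$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives the result. If $p>2$, we may assume $q\ge p$. Since $g$ is bounded, Rosenthal's inequality bounds the $q$-th absolute moment at each $x$ by a constant times

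$$(kh^2)^{-q/2}+k^{1-q}h^{1-3q/2}.$$

The first term dominates when $kh\ge1$. Integrating over $I$ proves (b).

(c) The expectation is at most a constant times $\int(w_h*|\varphi|)^2g$. For $p\le2$, the inequalities of Hölder and Young bound this by

$$\|g\|_{3/2}\,\|w_h\|_{3/2}^2\,\|\varphi\|_2^2\lesssim h^{-5/3}\|\varphi\|_{p'}^2.$$

For $p>2$, take $1/q=1/2+1/p$ to obtain the bound

$$\|g\|_\infty\,\|w_h\|_q^2\,\|\varphi\|_{p'}^2\lesssim h^{2/p-2}\|\varphi\|_{p'}^2.\qquad\square$$

**Proof of lemma 2.3.** Jensen's inequality gives $E\|f_{nh}-\theta\|\ge B(h)$. Since $B(h)\gtrsim h^2$, it suffices to prove the first assertion for small $h$.

Let $x\in[\varepsilon,5\varepsilon/4]$, where both $\theta$ and $K_h*\theta$ vanish. A change of variable shows that, uniformly for $|z|\le1$,

$$h^{3/2}Z_h(x;x+hz)=\frac{2}{\pi\sqrt{2x}}\int_{-1}^z\frac{K'(v)}{\sqrt{z-v}}\,dv+O(h).$$

The integral is continuous in $z$. It is not identically zero, by uniqueness for Abel's equation. Also $g$ is bounded below on $[\varepsilon/2,3\varepsilon/2]$. So for some $c>0$, the number $V$ of observations with $|Z_h(x;X_i)|\ge ch^{-3/2}$ is binomial with success probability at least $ch$. The Marcinkiewicz–Zygmund inequality gives

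$$E|f_{nh}(x)|\gtrsim n^{-1}h^{-3/2}\,E\sqrt V\gtrsim n^{-1}h^{-3/2}\min\{nh,\sqrt{nh}\}=\min\{h^{-1/2},s(h)\}.$$

Integrating over $x$ proves the first assertion. Together with $B(h)\gtrsim h^2$, it implies $r_n(\theta)\gtrsim n^{-1/3}$. Taking $h=n^{-1/4}$ in lemma 2.2(b) shows that $r_n(\theta)\to0$.

Finally, choose $h$ with risk at most $(1+1/n)\,r_n(\theta)$. For large $n$, the first assertion forces $h>n^{-1/2}$ and $B(h)+s(h)\lesssim r_n(\theta)$. Let $h^*$ be the largest grid point not exceeding $h$. Then $B(h^*)+s(h^*)\lesssim r_n(\theta)$. By (2.1) and lemmas 2.1 and 2.2(b),

$$E\|f_{nh}-f_{nh^*}\|\le\int_{h^*}^hE\Big\|\frac1n\sum_iZ_t^{\tilde K}(\cdot;X_i)\Big\|\frac{dt}t\lesssim\frac{B(h)+s(h^*)}{\log n}=o(r_n(\theta)).\qquad\square$$
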